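# A SHORT PROOF OF THE RIGHT-OUTLIER THEOREM FOR SELF-COUPLED COVARIANCE MATRICES WITH BOUNDED NONNEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $M_d=n^{-1}A_dDA_d^{\mathsf T}$ with $n/d\to\phi\in(0,\infty)$. The columns of $A_d$ are independent samples from an isotropic Gaussian mixture, and each diagonal weight is a bounded nonnegative function of the label and of $q$ coordinates of its own sample, with $q$ fixed. For weights in $\{0\}\cup[\tau,M]$, Petkov determined the bulk law, the kernel, and the eigenvalues and projected eigenvectors to the right of the bulk. We give a short self-contained proof of that theorem in full, and we do not need the gap $\tau$. The proof studies the spectral measure of $M_d$ compressed to the $q$ distinguished coordinates. A leave-one-out identity at fixed nonreal points gives its limit. A Gaussian comparison inequality then shows that the number of eigenvalues near a right outlier equals the rank of an atom of this limit. No local law, linearization or random determinant is used.

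*Mathematics Subject Classification (2020).* Primary 60B20; Secondary 15B52, 60G15.

*Keywords.* Weighted sample covariance matrices; spectral outliers; Gaussian mixtures; matrix-valued spectral measures; Sudakov–Fernique inequality.

## 1. INTRODUCTION

A low-dimensional signal can push finitely many eigenvalues of a sample covariance matrix out of the Marčenko–Pastur bulk [15, 3]. In a self-coupled matrix the signal also acts through the weights, because each sample is weighted by a function of a few of its own coordinates. Hessian blocks and spectral estimators have this form. Gates such as the derivative of a rectified linear unit produce weights that vanish with positive probability.

Ben Arous, Gheissari, Huang and Jagannath [4] described the outliers for Gaussian mixtures by a linearization that inverts the weights. Petkov [17, Theorem 2.1] allowed weights in $\{0\}\cup[\tau,M]$. His proof discards the columns of weight zero, re-examines the argument of [4] for the truncated law of the other columns, and transfers the result to a random sample size. It relies on an anisotropic local law [9], a version of the Bai–Silverstein theorem on eigenvalues outside the support [2], and the Silverstein–Choi description of that support [19]. We prove the same theorem without any of these inputs.

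Several neighbouring models have been analysed. For centred Gaussian data, Lu and Li [14] treat one index, Kovačević, Zhang and Mondelli [10] treat several indices with possibly vanishing weights, and Krzakala, Mergny and Piccolo [11] treat matrix-valued weights. Liao and Mahoney [12] give a deterministic equivalent and outlier formulas for one noncentred Gaussian. The usual route, followed in [4, 11, 17], is to prove that a random Schur complement converges uniformly near the real axis and then to locate its singular points.

Our argument has three parts. Let the columns of $L$ be an orthonormal basis of the signal space, and let $\Pi_d(\cdot)$ be the spectral projections of $M_d$.

1. One leave-one-out identity gives both the bulk law and the weak limit $\rho$ of the $q\times q$ matrix measure $L^{\mathsf T}\Pi_d(\cdot)L$ (Section 3). The spectral parameter stays at a fixed nonreal point.
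2. The Sudakov–Fernique inequality shows that, on the orthogonal complement of the signal space, $M_d$ is asymptotically bounded by the right edge of the bulk (Sections 4 and 5).
3. Hence every unit vector in a spectral subspace beyond that edge has a projection on the signal space that is bounded away from zero. The rank of $L^{\mathsf T}\Pi_d(\cdot)L$ then counts eigenvalues, and it cannot drop in the limit (Section 6).

The counts, the absence of other right outliers and the eigenvector formulas can then all be read from the atoms of $\rho$.

The ingredients have earlier sources. Noiry [16] is the closest in method. He obtains outliers and overlaps from atoms of the scalar spectral measure in a spike direction, and uses interlacing for the exact count in rank one. The leave-one-out calculation and the uniqueness argument are classical [18]; see [13] for the version with the expected resolvent. The comparison process of Section 4 is Gordon's [8]. See [7] for its use on Gaussian matrix norms, and [6] for a recent Sudakov–Fernique proof of sharp edge bounds for GUE sums. That separation from the bulk forces overlap with the signal is also used in [11]. The monotonicity argument in Lemma 5.2 and the limit used for the zero atom follow [17]. The contribution here is the rank argument of Lemma 6.1, which handles all multiplicities at once, and the short proof that it permits.

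**Scope.** The signal dimension and the number of classes are fixed, and $n/d\to\phi\in(0,\infty)$. The weights are bounded and nonnegative, and may vanish or accumulate at zero. As in [17], only outliers to the right of the bulk are considered, and their limits hold in probability. We do not treat signed weights or outliers in interior gaps, which [4] covers under its own assumptions. Section 8 allows weights that depend on $d$, provided they converge and their upper bounds do not asymptotically exceed that of the limit.

## 2. MODEL AND MAIN THEOREM

Fix $q,k\in\mathbb N$, constants $\lambda,\phi,M>0$, positive probabilities $p_1,\dots,p_k$, vectors $m_1,\dots,m_k\in\mathbb R^q$, and measurable functions
$$h_b:\mathbb R^q\to[0,M],\qquad b=1,\dots,k.$$
In [17] the $m_b$ are columns of $\sqrt G$ for a fixed Gram matrix $G$. Any fixed vectors will do here, so we omit $G$ from the notation.

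For $d>q$, let $[L\ L^\perp]$ be a deterministic $d\times d$ orthogonal matrix, with $L\in\mathbb R^{d\times q}$. Take independent $b\sim\mathrm{Cat}(p_1,\dots,p_k)$, $g\sim N(0,I_q)$ and $w\sim N(0,I_{d-q})$, and put
$$T=h_b(g),\qquad V=m_b+\lambda^{-1/2}g,\qquad Y=LV+\lambda^{-1/2}L^\perp w. \tag{2.1}$$
Independent copies carry a subscript $\ell=1,\dots,n$, where $n/d\to\phi$. With $A_d=[Y_1\cdots Y_n]$ and $D=\operatorname{diag}(T_1,\dots,T_n)$, define
$$M_d=\frac1nA_dDA_d^{\mathsf T},\qquad \pi=\mathbb P\{T>0\}. \tag{2.2}$$

Let $\nu$ be the probability measure on $[0,\infty)$ whose Stieltjes transform $S(z)=\int(x-z)^{-1}\nu(dx)$ satisfies
$$1+zS(z)=\phi\,\mathbb E\left[\frac{S(z)T}{\lambda\phi+S(z)T}\right],\qquad z\in\mathbb C^+. \tag{2.3}$$
Its existence and uniqueness are reproved in Section 3. Set $\lambda_+=\sup\operatorname{supp}\nu$ and
$$F(z)=\lambda\phi\,\mathbb E\left[\frac{T\,VV^{\mathsf T}}{\lambda\phi+S(z)T}\right],\qquad B(z)=zI_q-F(z). \tag{2.4}$$

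A *right root* is a zero of $\det B$ in $(\lambda_+,\infty)$, and its multiplicity is the order of that zero. For a right root $z_*$, let $P_*$ be the orthogonal projection onto $K_*=\operatorname{Ker}B(z_*)$, and put $J_*=P_*B'(z_*)P_*|_{K_*}$. An *isolating interval* for $z_*$ is a compact interval in $(\lambda_+,\infty)$ that has $z_*$ in its interior and contains no other root.

We write $\Pi_d(\Delta)$ for the spectral projection of $M_d$ on a Borel set $\Delta$. "With high probability" means with probability tending to one. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

**Theorem 2.1.** *In this model the following hold. If $\pi=0$, they reduce to $M_d=0$ almost surely, $\nu=\delta_0$, $S(z)=-1/z$ and $F=0$.*

1. *The empirical spectral distribution of $M_d$ converges weakly in probability to $\nu$, and $\nu(\{0\})=(1-\phi\pi)_+$.*

2. *For each compact $K\subset(\lambda_+,\infty)$ there is $c_K>0$ such that, almost surely, $\lambda\phi+S(x)T\ge c_K$ for all $x\in K$. The functions $F$ and $B$ are real analytic on $(\lambda_+,\infty)$.*

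3. *Let $\Delta\subset(\lambda_+,\infty)$ be a compact interval whose endpoints are not roots. With high probability, $\Delta$ contains as many eigenvalues of $M_d$ as roots, both counted with multiplicity.*

4. *The multiplicity of a right root $z_*$ equals $\dim K_*$. The multiplicities of all right roots sum to at most $q$.*

5. *With high probability, an isolating interval for a root of multiplicity $m$ contains exactly $m$ eigenvalues, and these converge to the root in probability. For all $\epsilon,\delta>0$, with high probability every eigenvalue above $\lambda_++\epsilon$ is within $\delta$ of a right root.*

6. *Let $z_*$ be a simple right root and $e_*$ a unit vector spanning $K_*$. Let $z_d$ be the corresponding eigenvalue, $u_d$ a unit eigenvector, and $r_d=L^{\mathsf T}u_d$. Then $|B(z_d)r_d|\to0$ and $r_d^{\mathsf T}B'(z_d)r_d\to1$ in probability. For a suitable choice of sign,*
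$$r_d\xrightarrow{\ \mathbb P\ }\frac{e_*}{\sqrt{e_*^{\mathsf T}B'(z_*)e_*}}. \tag{2.5}$$

7. *Let $z_*$ be a right root of any multiplicity $m$, with isolating interval $\Delta$. Then $J_*\succ0$, $\operatorname{rank}\Pi_d(\Delta)=m$ with high probability, and*
$$L^{\mathsf T}\Pi_d(\Delta)L\xrightarrow{\ \mathbb P\ }P_*J_*^{-1}P_*. \tag{2.6}$$

8. *Let $N_{\rm active}=\#\{\ell:T_\ell>0\}$. For every $d$, almost surely $\operatorname{rank}M_d=\min(d,N_{\rm active})$. Moreover $d^{-1}\dim\operatorname{Ker}M_d\to(1-\phi\pi)_+$ almost surely.*

Theorem 2.1 of [17] is the case $T\in\{0\}\cup[\tau,M]$ with $\tau>0$.

Besides elementary probability and linear algebra, the proof uses four textbook facts.

- **Efron–Stein inequality** [5, Section 3.1]. If $f$ is a square-integrable function of $n$ independent variables and $f_\ell$ does not depend on the $\ell$th variable, then $\operatorname{Var}f\le\sum_\ell\mathbb E|f-f_\ell|^2$.
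- **Gaussian Poincaré inequality** [5, Section 3.7]. A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$.
- **Sudakov–Fernique inequality** [20, Section 7.2]. If two centred continuous Gaussian processes on a compact set satisfy $\mathbb E(\mathcal X_s-\mathcal X_t)^2\le\mathbb E(\mathcal Y_s-\mathcal Y_t)^2$ for all $s,t$, then $\mathbb E\max\mathcal X\le\mathbb E\max\mathcal Y$.
- **Stieltjes continuity and inversion** [1, Section 2.4]. If the transforms of random probability measures converge in probability, at each point of $\mathbb C^+$, to the transform of a deterministic probability measure, then the measures converge weakly in probability. A measure has no mass on an open interval to which its transform extends continuously with real values.

## 3. BULK LAW AND THE COMPRESSED SPECTRAL MEASURE

Put $t_+=\operatorname{ess\,sup}T$ and
$$\psi(\omega)=\frac1\lambda\left(\frac{\omega}{\phi}+\mathbb E\frac{\omega T}{\omega-T}\right),\qquad\omega\in\mathbb C\setminus[0,t_+].$$
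The substitution $\omega=-\lambda\phi/S$ preserves $\mathbb C^+$ and turns (2.3) and (2.4) into
$$\psi(\omega(z))=z,\qquad F(z)=\mathbb E\left[\frac{\omega(z)T}{\omega(z)-T}\,VV^{\mathsf T}\right]. \tag{3.1}$$

**Lemma 3.1** (Uniqueness). *For $z\in\mathbb C^+$, the equation $\psi(\omega)=z$ has at most one solution in $\mathbb C^+$. Any such solution satisfies*
$$\mathbb E\frac{T^2}{|\omega-T|^2}<\frac1\phi. \tag{3.2}$$

*Proof.* Since $\omega T/(\omega-T)=T+T^2/(\omega-T)$,
$$\lambda\big(\psi(\omega_1)-\psi(\omega_2)\big)=(\omega_1-\omega_2)\left(\frac1\phi-\mathbb E\frac{T^2}{(\omega_1-T)(\omega_2-T)}\right).$$
Taking $\omega_1=\omega$ and $\omega_2=\bar\omega$ gives (3.2). If $\omega_1,\omega_2\in\mathbb C^+$ are both solutions, then (3.2) and the Cauchy–Schwarz inequality show that the last bracket is nonzero. Hence $\omega_1=\omega_2$. ∎

Let $\nu_d$ be the empirical spectral distribution of $M_d$, and define
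$$\rho_d(\Delta)=L^{\mathsf T}\Pi_d(\Delta)L.$$
This measure takes values in the positive-semidefinite $q\times q$ matrices and has total mass $I_q$. Statements about such measures reduce by polarization to the probability measures $e^{\mathsf T}\rho_d(\cdot)e$ with $|e|=1$.

**Proposition 3.2.** *The measure $\nu$ exists, and $\nu_d\to\nu$ weakly in probability. Also $\rho_d\to\rho$ weakly in probability, where $\rho$ is deterministic and*
$$\int\frac{\rho(dx)}{x-z}=-B(z)^{-1},\qquad z\in\mathbb C^+. \tag{3.3}$$

*Proof.* The mean measures $\mathbb E\nu_d$ and $\mathbb E\rho_d$ live on $[0,\infty)$. Their first moments, $d^{-1}\mathbb E[T|Y|^2]$ and $\mathbb E[TVV^{\mathsf T}]$, are bounded, so they are tight. Pass to a subsequence along which both converge. Fix $z\in\mathbb C^+$, and let $s$ and $\Gamma$ be the Stieltjes transforms of the two limits at $z$. With $R=(M_d-z)^{-1}$,
$$d^{-1}\operatorname{tr}\mathbb ER\to s,\qquad L^{\mathsf T}(\mathbb ER)L\to\Gamma.$$
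Below, $u,v\in\mathbb C^d$ are deterministic unit vectors. All estimates are uniform in $u,v$ and may depend on $z$.

*Step 1: removing one sample.* Put
$$X_\ell=\sqrt{T_\ell}\,Y_\ell,\qquad R_\ell=\big(M_d-n^{-1}X_\ell X_\ell^{\mathsf T}-z\big)^{-1},\qquad\xi_\ell=n^{-1}X_\ell^{\mathsf T}R_\ell X_\ell.$$
The matrix $R_\ell$ is symmetric, is independent of the $\ell$th sample, and has norm at most $1/\operatorname{Im}z$. The Sherman–Morrison formula gives
$$X_\ell^{\mathsf T}R=\frac{X_\ell^{\mathsf T}R_\ell}{1+\xi_\ell},\qquad R-R_\ell=-\frac{R_\ell X_\ell X_\ell^{\mathsf T}R_\ell}{n(1+\xi_\ell)}. \tag{3.4}$$

If $f$ is the value at $z$ of the Stieltjes transform of a finite positive measure on $[0,\infty)$, then $\operatorname{Im}(zf)\ge0$. It follows that $|z||1+f|\ge\operatorname{Im}z$. With $\beta=s/(\lambda\phi)$, we obtain
$$|1+\xi_\ell|\ge\frac{\operatorname{Im}z}{|z|},\qquad|1+\beta T_\ell|\ge\frac{\operatorname{Im}z}{|z|}. \tag{3.5}$$

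We can write $Y_\ell=Lm_{b_\ell}+\lambda^{-1/2}Z_\ell$ with $Z_\ell\sim N(0,I_d)$. Since $T_\ell\le M$, conditioning on $R_\ell$ gives
$$\mathbb E|u^{\mathsf T}X_\ell|^4+\mathbb E|u^{\mathsf T}R_\ell X_\ell|^4=O(1). \tag{3.6}$$
By (3.4)–(3.6), $\mathbb E|u^{\mathsf T}(R-R_\ell)v|^2=O(n^{-2})$. This bound and the Efron–Stein inequality yield
$$\|\mathbb ER-\mathbb ER_1\|=O(n^{-1}),\qquad\operatorname{Var}(u^{\mathsf T}Rv)=O(n^{-1}). \tag{3.7}$$
Averaging over the coordinate vectors $u=v$, with the triangle inequality in $L^2$, shows that both $d^{-1}\operatorname{tr}R$ and $d^{-1}\operatorname{tr}R_1$ tend to $s$ in $L^2$.

*Step 2: the quadratic form.* Given $R_1$, the variable $Z_1^{\mathsf T}R_1Z_1$ has mean $\operatorname{tr}R_1$ and variance $2\operatorname{tr}(R_1R_1^*)=O(d)$. The terms of $Y_1^{\mathsf T}R_1Y_1$ that contain $m_{b_1}$ are $O(1)$ in $L^2$. Hence $n^{-1}Y_1^{\mathsf T}R_1Y_1\to\beta$ in $L^2$. Multiplying by $T_1$, which is bounded, we get
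$$\mathbb E|\xi_1-\beta T_1|^2\to0. \tag{3.8}$$
No independence between $T_1$ and $Y_1$ is needed here.

*Step 3: the limiting equations.* Take expectations in $I_d+zR=M_dR$. By (3.4) and exchangeability,
$$I_d+z\,\mathbb ER=\mathbb E\frac{X_1X_1^{\mathsf T}R_1}{1+\xi_1}.$$
Replace $\xi_1$ by $\beta T_1$ on the right. By (3.5), the error tested against $u,v$ is at most a constant times
$$\mathbb E\big[\,|u^{\mathsf T}X_1|\,|X_1^{\mathsf T}R_1v|\,|\xi_1-\beta T_1|\,\big].$$
This tends to zero uniformly in $u,v$, by Hölder's inequality, (3.6) and (3.8). After the replacement the expectation factors as $\Sigma\,\mathbb ER_1$, where $\theta=T/(1+\beta T)$ and
$$\Sigma=\mathbb E[\theta YY^{\mathsf T}]=L\,\mathbb E[\theta VV^{\mathsf T}]\,L^{\mathsf T}+\lambda^{-1}(\mathbb E\theta)\,L^\perp(L^\perp)^{\mathsf T}.$$
The last equality holds because $w$ is standard Gaussian and independent of $(T,V)$. Since $\|\Sigma\|=O(1)$, (3.7) gives
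$$\|(\Sigma-z)\,\mathbb ER-I_d\|\to0. \tag{3.9}$$

The matrix $\Sigma-\lambda^{-1}(\mathbb E\theta)I_d$ has rank at most $q$ and bounded norm. The normalized trace of (3.9) and its compression by $L$ therefore give, respectively,
$$(\lambda^{-1}\mathbb E\theta-z)\,s=1,\qquad\big(\mathbb E[\theta VV^{\mathsf T}]-z\big)\Gamma=I_q.$$
The first equation is (2.3). Thus $\nu$ exists, and $s=S(z)$ by Lemma 3.1. The second equation then reads $\Gamma=-B(z)^{-1}$.

The limits do not depend on the subsequence, so $\mathbb E\nu_d$ and $\mathbb E\rho_d$ converge along the full sequence. By the variance bound in (3.7), $d^{-1}\operatorname{tr}R\to S(z)$ and $L^{\mathsf T}RL\to-B(z)^{-1}$ in probability. The Stieltjes continuity theorem completes the proof. ∎

## 4. NORM OF THE GAUSSIAN BLOCK

Write $M_d=QQ^{\mathsf T}$ with $Q=n^{-1/2}A_dD^{1/2}$.

**Lemma 4.1.** *For every constant $y>t_+$,*
$$\|Q^{\mathsf T}L^\perp\|^2\le\psi(y)+o_{\mathbb P}(1).$$

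*Proof.* We have $(L^\perp)^{\mathsf T}Q=(\lambda n)^{-1/2}WD^{1/2}$, where $W=[w_1\cdots w_n]$ is standard Gaussian and independent of $D$. Condition on $D$. Let $\gamma\in\mathbb R^{d-q}$ and $\gamma'\in\mathbb R^n$ be independent standard Gaussian vectors. For real unit vectors $u\in\mathbb R^{d-q}$ and $\alpha\in\mathbb R^n$, put $v=D^{1/2}\alpha$ and
$$\mathcal X_{u,v}=u^{\mathsf T}Wv,\qquad\mathcal Y_{u,v}=|v|\,\gamma^{\mathsf T}u+\gamma'^{\mathsf T}v.$$
Then $\max\mathcal X=\|WD^{1/2}\|$. Expanding the squares gives
$$\mathbb E(\mathcal Y_{u,v}-\mathcal Y_{\tilde u,\tilde v})^2-\mathbb E(\mathcal X_{u,v}-\mathcal X_{\tilde u,\tilde v})^2=(|v|-|\tilde v|)^2+2(1-u^{\mathsf T}\tilde u)(|v||\tilde v|-v^{\mathsf T}\tilde v)\ge0.$$
So the Sudakov–Fernique inequality applies. By Cauchy–Schwarz,
$$\mathcal Y_{u,v}\le|\gamma||v|+\sum_\ell\sqrt{T_\ell}\,\gamma'_\ell\alpha_\ell\le\left(y|\gamma|^2+\sum_\ell\frac{yT_\ell}{y-T_\ell}\gamma_\ell'^2\right)^{1/2}\left(\frac{|v|^2}{y}+\sum_\ell\Big(1-\frac{T_\ell}{y}\Big)\alpha_\ell^2\right)^{1/2}.$$
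The last factor equals one, since $|v|^2=\sum_\ell T_\ell\alpha_\ell^2$. Jensen's inequality now gives
$$\mathbb E\big[\,\|Q^{\mathsf T}L^\perp\|\ \big|\ D\,\big]^2\le\frac1\lambda\left(\frac{yd}{n}+\frac1n\sum_\ell\frac{yT_\ell}{y-T_\ell}\right). \tag{4.1}$$
The summands are bounded, so the right side tends to $\psi(y)$ in probability. Finally, $\|Q^{\mathsf T}L^\perp\|$ is a $\sqrt{M/(\lambda n)}$-Lipschitz function of $W$. Its conditional variance is therefore at most $M/(\lambda n)$, and Chebyshev's inequality finishes the proof. ∎

By Cauchy interlacing, at most $q$ eigenvalues of $M_d$ exceed $\|Q^{\mathsf T}L^\perp\|^2$. Together with Proposition 3.2, this shows that $\lambda_+<\infty$.

## 5. ANALYTICITY, ROOT MULTIPLICITY, AND ATOMS

On $(\lambda_+,\infty)$ the transform $S$ is analytic and negative, has positive derivative, and tends to zero at infinity. Hence $\omega=-\lambda\phi/S$ has positive derivative there. It maps $(\lambda_+,\infty)$ onto $(\omega_+,\infty)$ for some $\omega_+\ge0$.

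**Lemma 5.1** (Denominators). *For every $x>\lambda_+$, we have $\omega(x)>t_+$ and $\psi(\omega(x))=x$.*

*Proof.* Let $z\to x$ in (3.2). Fatou's lemma gives $\mathbb E[T^2/(y-T)^2]\le1/\phi$ for every $y>\omega_+$. By Tonelli's theorem,
$$\mathbb E\int_{\omega_+}^{\omega_++M}\frac{T^2}{(y-T)^2}\,dy\le\frac M\phi.$$
The inner integral is infinite whenever $\omega_+<T\le M$. Hence $t_+\le\omega_+<\omega(x)$. In particular $\psi$ is continuous at $\omega(x)$, and (3.1) extends to $z=x$. ∎

For $x$ in a compact set $K\subset(\lambda_+,\infty)$, almost surely
$$\lambda\phi+S(x)T=\lambda\phi\Big(1-\frac{T}{\omega(x)}\Big)\ge\lambda\phi\Big(1-\frac{t_+}{\omega(\min K)}\Big)>0.$$
By (3.1), $F$ and $B$ are holomorphic in a complex neighbourhood of $(\lambda_+,\infty)$, and they are real symmetric on that interval. This proves assertion (2).

We may also take $y=\omega(x)$ in Lemma 4.1, with $x$ arbitrarily close to $\lambda_+$. This gives
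$$\|Q^{\mathsf T}L^\perp\|^2\le\lambda_++o_{\mathbb P}(1). \tag{5.1}$$

**Lemma 5.2** (Roots are atoms). *Assertion (4) holds, $J_*\succ0$ at each right root, and*
$$\rho|_{(\lambda_+,\infty)}=\sum_{\text{right roots }z_*}P_*J_*^{-1}P_*\ \delta_{z_*}. \tag{5.2}$$

*Proof.* Differentiating (3.1) gives, for $x>\lambda_+$,
$$B'(x)=I_q+\omega'(x)\,\mathbb E\left[\frac{T^2\,VV^{\mathsf T}}{(\omega(x)-T)^2}\right]\succeq I_q.$$
Thus $J_*\succ0$. Each of the $q$ ordered eigenvalues of $B(x)$ is strictly increasing and so vanishes at most once. Hence $\sum_{z_*}\dim K_*\le q$.

Fix a right root, and put $m=\dim K_*$ and $H_t=t^{-1}P_*+I_q-P_*$. As $t\to0$ in $\mathbb C$,
$$B(z_*+t)H_t\longrightarrow N:=B'(z_*)P_*+B(z_*)=\begin{bmatrix}J_*&0\\ *&B(z_*)|_{K_*^\perp}\end{bmatrix},$$
where the blocks refer to $K_*\oplus K_*^\perp$. The matrix $N$ is invertible. Since $\det H_t=t^{-m}$ and $tH_t\to P_*$, we obtain
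$$t^{-m}\det B(z_*+t)\to\det N\ne0,\qquad tB(z_*+t)^{-1}\to P_*N^{-1}=P_*J_*^{-1}P_*.$$
The first limit completes assertion (4). The second, with (3.3) and dominated convergence, gives
$$\rho(\{z_*\})=\lim_{\eta\downarrow0}\int\frac{-i\eta}{x-z_*-i\eta}\,\rho(dx)=\lim_{\eta\downarrow0}i\eta\,B(z_*+i\eta)^{-1}=P_*J_*^{-1}P_*.$$
On the rest of $(\lambda_+,\infty)$, the transform $-B^{-1}$ extends continuously with real values. By Stieltjes inversion, $\rho$ has no mass there. ∎

## 6. OUTLIER COUNTS AND SPECTRAL PROJECTIONS

Weak convergence of $\rho_d$ alone would not detect an eigenvector that is almost orthogonal to the signal space. The bound (5.1) excludes such eigenvectors to the right of the bulk.

**Lemma 6.1** (Counting by rank). *Let $a>\lambda_+$, and let $\Delta\subset[a,\infty)$ be a Borel set, possibly unbounded, whose boundary contains no root. Then $\rho_d(\Delta)\to\rho(\Delta)$ in probability, and with high probability*
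$$\operatorname{rank}\Pi_d(\Delta)=\operatorname{rank}\rho(\Delta). \tag{6.1}$$

*Proof.* By (5.2), $\rho(\partial\Delta)=0$. The convergence therefore follows from Proposition 3.2.

Fix $a'\in(\lambda_+,a)$ and $\kappa>\mathbb E[T|V|^2]$. By (5.1) and the law of large numbers, with high probability
$$\|Q^{\mathsf T}L^\perp\|^2\le a',\qquad\|Q^{\mathsf T}L\|^2\le\frac1n\sum_\ell T_\ell|V_\ell|^2\le\kappa.$$
Work on this event. Every unit vector $u\in\operatorname{Ran}\Pi_d(\Delta)$ satisfies $u^{\mathsf T}M_du\ge a$. Splitting $u$ along $L$ and $L^\perp$ gives
$$\sqrt a\le|Q^{\mathsf T}u|\le\sqrt\kappa\,|L^{\mathsf T}u|+\sqrt{a'}.$$
Hence $|L^{\mathsf T}u|^2\ge c$, where $c=(\sqrt a-\sqrt{a'})^2/\kappa>0$ does not depend on $d$.

Let the columns of $U$ be an orthonormal basis of $\operatorname{Ran}\Pi_d(\Delta)$. We have shown that $(L^{\mathsf T}U)^{\mathsf T}(L^{\mathsf T}U)\succeq cI$. So $\rho_d(\Delta)=(L^{\mathsf T}U)(L^{\mathsf T}U)^{\mathsf T}$ has exactly $\operatorname{rank}\Pi_d(\Delta)$ nonzero eigenvalues, and each is at least $c$.

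The $q$ ordered eigenvalues of $\rho_d(\Delta)$ converge in probability to those of $\rho(\Delta)$. With high probability, those with a positive limit are nonzero, while those with limit zero are less than $c$ and therefore vanish. This proves (6.1). ∎

*Proof of (7).* For an isolating interval $\Delta$, (5.2) gives $\rho(\Delta)=P_*J_*^{-1}P_*$, which has rank $m$. Apply Lemma 6.1.

*Proof of (3).* Cut the interval, at points that are not roots, into finitely many pieces that contain at most one root each. Apply (6.1) to each piece and add.

*Proof of (5).* Applying (7) to arbitrarily short isolating intervals gives the first statement. For the second, let $\Delta$ be the set of $x\ge\lambda_++\epsilon$ that are at distance at least $\delta$ from every right root. This set is closed and contains no root. Hence $\rho(\Delta)=0$, and (6.1) gives $\Pi_d(\Delta)=0$ with high probability.

*Proof of (6).* When $m=1$, (2.6) reads
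$$r_dr_d^{\mathsf T}\xrightarrow{\ \mathbb P\ }\frac{e_*e_*^{\mathsf T}}{e_*^{\mathsf T}B'(z_*)e_*}.$$
Choosing the sign of $u_d$ so that $e_*^{\mathsf T}r_d\ge0$ gives (2.5). The other two limits follow from (2.5), from $z_d\to z_*$, and from the continuity of $B$ and $B'$.

## 7. THE ZERO ATOM, EXACT RANK, AND KERNEL

*End of the proof of (1).* Convergence was shown in Proposition 3.2. For $t>0$ we have $S(-t)>0$, so (2.3) extends by continuity to $z=-t$:
$$1-tS(-t)=\phi\,\mathbb E\left[\frac{S(-t)T}{\lambda\phi+S(-t)T}\right]\le\phi\pi.$$
As $t\downarrow0$, $tS(-t)\to\nu(\{0\})$. Hence $\nu(\{0\})\ge1-\phi\pi$. If $\nu(\{0\})>0$, then $S(-t)\to\infty$ and the expectation tends to $\pi$, so equality holds. Therefore $\nu(\{0\})=(1-\phi\pi)_+$.

*Proof of (8).* The matrix $A_d$ has a Lebesgue density, so almost surely none of its square minors vanishes. On that event every set of $j$ columns has rank $\min(d,j)$. This includes the random set of columns with $T_\ell>0$. Thus
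$$\operatorname{rank}M_d=\operatorname{rank}(A_dD^{1/2})=\min(d,N_{\rm active}).$$
Since $N_{\rm active}$ is binomial with parameters $n$ and $\pi$, Hoeffding's inequality and the Borel–Cantelli lemma give $N_{\rm active}/d\to\phi\pi$ almost surely. This yields the limit for the kernel.

If $\pi=0$, then $T=0$ almost surely, and the stated reductions follow from (2.2)–(2.4). The proof of Theorem 2.1 is complete. ∎

## 8. WEIGHTS DEPENDING ON THE DIMENSION

It is asked in [17] whether the conclusions survive a gap $\tau_d\to0$. They do for weights that converge in the following sense.

**Corollary 8.1.** *Build $M_d$ from measurable functions $h_b^{(d)}:\mathbb R^q\to[0,M]$, and put $T^{(d)}=h_b^{(d)}(g)$. Assume that*
$$T^{(d)}\to T=h_b(g)\ \text{ in probability},\qquad\limsup_d\ \operatorname{ess\,sup}T^{(d)}\le t_+.$$
*Then assertions (1)–(7) hold, with $\nu$, $B$ and $\pi$ defined from $T$. If also $\mathbb P\{T^{(d)}>0\}\to\pi$, then (8) holds.*

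*Proof.* The estimates above are uniform over weights in $[0,M]$. The law of the weights enters only through three limits: the blocks of $\Sigma$, the average in (4.1), and the average in Lemma 6.1. Each is a mean or an empirical mean of $f(T^{(d)})$, possibly multiplied by a quadratic function of $V$. In each case $f$ is continuous on a fixed compact interval that contains $T$ and $T^{(d)}$ almost surely for large $d$. For $f(t)=yt/(y-t)$, this uses the second hypothesis. Dominated convergence and Chebyshev's inequality give the same three limits as before. The proof of (8) is unchanged. ∎

For example, all these hypotheses hold for $h_b^{(d)}=h_b\mathbf 1_{\{h_b\ge\tau_d\}}$, with any positive sequence $\tau_d\to0$.

## AI ASSISTANCE DISCLOSURE

This note was written by an AI system (Claude, Anthropic). It has not been peer reviewed.

## REFERENCES

[1] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An introduction to random matrices*, Cambridge University Press, 2010.

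[2] Z. D. Bai and J. W. Silverstein, *No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices*, Annals of Probability **26** (1998), 316–345.

[3] J. Baik, G. Ben Arous, and S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Annals of Probability **33** (2005), 1643–1697.

[4] G. Ben Arous, R. Gheissari, J. Huang, and A. Jagannath, *Local geometry of high-dimensional mixture models: Effective spectral theory and dynamical transitions*, 2025, arXiv:2502.15655.

[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration inequalities: A nonasymptotic theory of independence*, Oxford University Press, 2013.

[6] B. Collins and Y. Yamagishi, *A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums*, 2026, arXiv:2606.21137.

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

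[8] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel Journal of Mathematics **50** (1985), 265–289.

[9] A. Knowles and J. Yin, *Anisotropic local laws for random matrices*, Probability Theory and Related Fields **169** (2017), 257–352.

[10] F. Kovačević, Y. Zhang, and M. Mondelli, *Spectral estimators for multi-index models: Precise asymptotics and optimal weak recovery*, Conference on Learning Theory, PMLR **291** (2025), 3354–3404.

[11] F. Krzakala, P. Mergny, and V. Piccolo, *Spectral phase transitions in Gaussian multi-index models*, 2026, arXiv:2608.12183.

[12] Z. Liao and M. W. Mahoney, *Hessian eigenspectra of more realistic nonlinear models*, 2021, arXiv:2103.01519.

[13] C. Louart and R. Couillet, *Concentration of measure and large random matrices with an application to sample covariance matrices*, 2018, arXiv:1805.08295.

[14] Y. M. Lu and G. Li, *Phase transitions of spectral initialization for high-dimensional non-convex estimation*, Information and Inference **9** (2020), 507–541.

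[15] V. A. Marčenko and L. A. Pastur, *Distribution of eigenvalues for some sets of random matrices*, Mathematics of the USSR-Sbornik **1** (1967), 457–483.

[16] N. Noiry, *Spectral measures of spiked random matrices*, 2019, arXiv:1903.11731.

[17] S. Petkov, *Spectral outliers of self-coupled covariance matrices with exact zero weights*, 2026, hexagon:2611.00662v1.

[18] J. W. Silverstein and Z. D. Bai, *On the empirical distribution of eigenvalues of a class of large dimensional random matrices*, Journal of Multivariate Analysis **54** (1995), 175–192.

[19] J. W. Silverstein and S.-I. Choi, *Analysis of the limiting spectral distribution of large dimensional random matrices*, Journal of Multivariate Analysis **54** (1995), 295–309.

[20] R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.
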